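\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\Jon}{J_{\mathrm{on}}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Never Discarding Energy in Energy-Harvesting
Interference Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting (EH) node that may neither refuse energy nor overflow
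its battery must radiate whatever does not leak away. We ask how much
throughput this rule costs in a network with static Gaussian channels,
interference treated as noise, and bounded harvests that are i.i.d.\ over
time. Suppose that each node has at most $d$ outgoing links, and that its
mean harvest exceeds the leakage of a full battery by a fraction $\rho$ of
the peak power. For large batteries, and up to the rate obtained when all
nodes transmit at once, the share of the optimal weighted throughput that
survives lies between $1-\rho$ and an explicit function
$\psi_d(\rho)\le(d+1)^{1+1/d}(1-\rho)$, for every topology and all gains.
The lower bound and the constant $(d+1)^{1+1/d}$ are best possible. All
strongly interference-limited networks lose a fixed share of their
throughput exactly when $\rho>(d+1)/(d+2)$. The lower bound is attained
online, by comparing all battery levels with one common random threshold.
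It follows that under this rule a leaky battery can outperform a perfect one
by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

Energy harvesting (EH) lets a wireless network run unattended, but it leaves
the energy supply to the environment. Most research on EH communications
deals with a supply that is too small. The supply can also be too large. A
node in a dense network should be silent most of the time, while its
harvester keeps charging the battery.

Online control of EH networks by Lyapunov optimization was developed in
\cite{Gat10,Hua13}, and accelerated by learning in \cite{Hua15}. The scheme
of Huang and Neely \cite{Hua13} includes \emph{EH admission}: a node stops
harvesting when its battery is high. With unlimited storage, EH constraints
reduce to upper limits on average power \cite{Zla13}. Power policies for
interference channels were studied in \cite{Tut12} and battery leakage in
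\cite{Dev12}. Regret bounds were recently obtained in \cite{Asg26} for a
single leaky store whose capacity limit is never active.

Wang, Ma, Zhang and Zhou \cite{Wan16} removed EH admission in order to use
all of the harvest. In their model every unit of energy enters a finite,
leaky battery that must never overflow. Their algorithm keeps it from
overflowing by transmitting at peak power when the battery is nearly full,
whatever interference this causes. They bound its distance from the best
policy \emph{without} admission, and they test it on links that do not
interfere. This leaves a question that, to our knowledge, has not been
raised: how far is the best policy without admission from the best policy
with it?

In this paper, we answer the question for the Gaussian interference model of
\cite{Wan16} with static gains and harvests that are i.i.d.\ over time. The
relevant parameter is the \emph{forced load} $\rho$, which is the mean
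harvest minus the leakage of a full battery, in units of peak power. If all
nodes get rid of their surplus in the same slots, a fraction $1-\rho$ of the
slots remains for ordinary scheduling. We give an online rule that achieves
this with large batteries. One might expect to do much better by staggering
the surplus transmissions across the network. We prove that this is
impossible. For equal loads and large batteries, and apart from the rate
available when all nodes transmit at once, no policy on any network of
out-degree at most $d$ retains more than $(d+1)^{1+1/d}(1-\rho)$ of the
throughput. This constant is sharp. We also find the exact load,
$(d+1)/(d+2)$, above which no strongly interference-limited network escapes
a loss. For unequal loads, our lower bound uses the largest load and our
upper bound uses the smallest.

The closest earlier results belong to graph theory. In a collision model
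with one link per node, a node must be silent whenever a link that it
disturbs is active. For equal link rates, a limit on this silent time is the
constraint that defines the fractional directed local chromatic number of
K\"orner, Pilotto and Simonyi \cite{Kor05}, a variant of a parameter of
Erd\H{o}s \emph{et al.} \cite{Erd86}. Simonyi, Tardos and Zsb\'an
\cite[Theorem~4]{Sim15} proved that if this number is $\kappa>1$, then the
fractional chromatic number is at most
$\kappa^\kappa/(\kappa-1)^{\kappa-1}$. A weaker bound was found independently
in index coding \cite{Sha13}. Their theorem yields our constant $4$ for
$d=1$ in that special case. Our converse builds on their idea of selecting
random colors, and our main example adapts the universal digraphs of
\cite{Kor05,Sim15}. With accumulated interference and continuous powers
there is no graph to color. We instead multiply the power vectors of several
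random slots, and prove a rate inequality for the product. It holds for
arbitrary gains, weights and out-degrees, and it also gives the exact load
threshold.

Section II sets up the models. Section III presents the algorithm and the
two bounds. Section IV shows in what sense they are tight, and Section V
concludes. The longer proofs are in the Appendix.

\section{System Models}

Consider a slotted network with $N$ EH transmitters. Node $n$ has a set
$\mathcal L_n$ of outgoing links, with $1\le|\mathcal L_n|\le d$. A
transmitter may also be a receiver, so multi-hop networks are included.
Nodes that only receive are not subject to energy constraints.

\subsection{Transmission Model}

Powers are measured in units of the peak power $P_{\max}$. In slot $t$, link
$\ell$ is given power $P_\ell(t)\ge0$, and the total power of node $n$ is
\[
 x_n(t):=\sum_{\ell\in\mathcal L_n}P_\ell(t)\le1 .
\]
Let $g_{j\ell}\in[0,\infty)$ be the signal-to-noise ratio that node $j$
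produces at the receiver of link $\ell$ when it uses peak power. These gains
do not vary with time. As in \cite[Example~1]{Wan16}, a link
$\ell\in\mathcal L_n$ has rate
\begin{equation}\label{eq.mu}
 \mu_\ell(\bP)=\log_2\Bigl(1+\frac{g_{n\ell}P_\ell}
 {I_\ell(\bx)+g_{n\ell}(x_n-P_\ell)}\Bigr),\qquad
 I_\ell(\bx):=1+\sum_{j\ne n}g_{j\ell}x_j .
\end{equation}
All rates are at most
$\mu_{\max}:=\max_n\max_{\ell\in\mathcal L_n}\log_2(1+g_{n\ell})$.

\subsection{EH and Imperfect Battery Model}

We use the battery of \cite{Wan16}, with capacity $E_{\max}$, conversion
efficiency $\xi$ and storage efficiency $\eta\in(0,1]$. We multiply stored
energy by $\xi/P_{\max}$ and harvested energy by $\xi^2/P_{\max}$, which
removes $\xi$ from the equations. The capacity becomes
$B:=\xi E_{\max}/P_{\max}$, and the battery level satisfies $E_n(0)=0$ and
\begin{equation}\label{eq.E}
 E_n(t+1)=\eta E_n(t)-x_n(t)+e_n(t),\qquad
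 x_n(t)\le\eta E_n(t),\qquad E_n(t)\le B .
\end{equation}
The harvest $e_n(t)\in[0,A]$ has mean $\bar e_n$. The harvest vectors are
i.i.d.\ over slots, with arbitrary dependence between nodes. Throughout, we
keep the condition of \cite{Wan16} that peak power can stop a full battery
from overflowing:
\begin{equation}\label{eq.A1}
 A\le(1-\eta)B+1 .
\end{equation}

A policy \emph{without admission} obeys (\ref{eq.E}) on every sample path. A
policy \emph{with admission} may replace $e_n(t)$ in (\ref{eq.E}) by any
amount in $[0,e_n(t)]$. Policies are causal and may be randomized.

Define the \emph{forced load} of node $n$ as
\[
 \rho_n:=\max\{\bar e_n-(1-\eta)B,\,0\}.
\]
Write $\rmin$ and $\rmax$ for the smallest and largest loads, and assume
$\rmax<1$. Summing (\ref{eq.E}) over $t$ shows that every policy without
admission satisfies
\begin{equation}\label{eq.bal}
 \rho_n-\frac BT\le\frac1T\sum_{t=0}^{T-1}\E\{x_n(t)\}\le\bar e_n .
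\end{equation}
With admission, only the right-hand inequality remains.

\subsection{Weighted Throughput Maximization}

The average rate of link $\ell$ under a policy is
\[
 \bar\mu_\ell:=\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}
 \E\{\mu_\ell(\bP(t))\}.
\]
The average flow constraints of a multi-hop network involve the physical
layer only through such rates, so we study them directly. Fix weights
$w_\ell\ge0$. Let $J$ and $J_0$ be the suprema of
$\sum_\ell w_\ell\bar\mu_\ell$ over policies with and without admission,
respectively, for the same batteries. Then $J_0\le J$. Our bounds hold for
all $\bw$, and therefore compare the two convex rate regions in every
direction.

Some throughput needs no scheduling at all. If every node uses peak power on
its best link, the weighted rate is
\[
 \Jon:=\sum_n\max_{\ell\in\mathcal L_n}w_\ell c_\ell,\qquad
 c_\ell:=\log_2\bigl(1+g_{n\ell}/I_\ell(\one)\bigr),\quad
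 \ell\in\mathcal L_n ,
\]
where $\one$ is the all-one vector. We call a network \emph{strongly
interference-limited} when $\Jon/J$ is close to zero.

\section{Resource Management Without EH Admission}

We first convert any policy with admission into one without. We then bound
what any policy without admission can achieve.

\subsection{Properties of Rate-Power Function}

For $\bx\in[0,1]^N$, define
\[
 F_n(\bx):=\max_{\ell\in\mathcal L_n}
 w_\ell\log_2\Bigl(1+\frac{g_{n\ell}x_n}{I_\ell(\bx)}\Bigr),\qquad
 y_n(\bx):=\sum_{\ell\in\mathcal L_n}
 \Bigl(1-\frac{I_\ell(\bx)}{I_\ell(\one)}\Bigr).
\]
Thus $\Jon=\sum_nF_n(\one)$. The quantity $y_n\ge0$ measures how much
interference has been lifted from the links of node $n$.

\begin{property}
We have $\sum_{\ell\in\mathcal L_n}w_\ell\mu_\ell(\bP)\le F_n(\bx)$, with
equality if node $n$ puts all its power on a maximizing link.
\end{property}

Indeed, for fixed $\bx$ with $x_n>0$, the rate (\ref{eq.mu}) is convex in
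$P_\ell\in[0,x_n]$ and vanishes at zero. It is therefore at most
$P_\ell/x_n$ times its value at $P_\ell=x_n$.

\begin{property}
We have $F_n(\bx)=x_n\phi_n(\bx)$, where $\phi_n\ge0$ is continuous on
$[0,1]^N$ and nonincreasing in every coordinate.
\end{property}

This follows from $\ln(1+gx/I)=x\int_0^1g\,(I+sgx)^{-1}ds$.

\begin{property}
For every $u\ge0$, we have $\min\{F_n(\bx),u\}\le F_n(\one)+u\,y_n(\bx)$.
\end{property}

To verify this, let $\ell$ attain $F_n(\bx)$ and put
$z=I_\ell(\bx)/I_\ell(\one)\in(0,1]$. By concavity,
$z\log_2(1+v/z)\le\log_2(1+v)$ for $v\ge0$. Hence
$zF_n(\bx)\le w_\ell c_\ell\le F_n(\one)$. Now use
$\min\{F_n,u\}\le zF_n+(1-z)u$ and $1-z\le y_n(\bx)$.

\subsection{The Proposed Algorithm}

The algorithm has an accuracy parameter $\delta$, and needs a battery large
enough that
\begin{equation}\label{eq.A2}
 0<\delta\le\frac14,\qquad B\ge\frac{(A+1)^3}{\eta\delta^3}.
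\end{equation}

\textbf{Initialization}: Choose a \emph{base policy} with admission, a
designated link $\ell_n\in\mathcal L_n$ for each node, and a number
$\theta\in[0,\rmax]$. Set
\[
 H:=\frac{\delta B}{A+1},\qquad\Gamma:=B-H-A,\qquad
 \alpha:=\frac{\Gamma-1/\eta}{B}.
\]
Condition (\ref{eq.A2}) gives $H\ge(A+1)^2/(\eta\delta^2)\ge A+1/\eta$.
Consequently,
\begin{equation}\label{eq.par}
 0<1-\frac{\Gamma}{B}\le1-\alpha\le\frac{2\delta}{A+1}\le\frac12 .
\end{equation}

Each slot $t$ consists of the following steps.
\begin{itemize}
\item \textbf{Simulation}: Run the base policy on the observed harvests,
with virtual batteries $\tilde E_n(t)\in[0,B]$. Let $\tilde P_\ell(t)$ and
$\tilde x_n(t)$ be its powers. The steps below do not affect this
simulation.

\item \textbf{Power allocation}: Draw a fresh number $\omega(t)$, uniform on
$[0,1]$ and common to all nodes. If $E_n(t)>\Gamma+H\omega(t)$, node $n$
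\emph{dumps}, that is, it sets $x_n(t)=1$. Otherwise it sets
$x_n(t)=\alpha\tilde x_n(t)$.

\item \textbf{Link selection}: If node $n$ dumps, or if
$\omega(t)\le\theta$, it puts all of $x_n(t)$ on $\ell_n$. Otherwise it sets
$P_\ell(t)=\alpha\tilde P_\ell(t)$ for $\ell\in\mathcal L_n$.

\item \textbf{Battery update}: Store the entire harvest, according to
(\ref{eq.E}).
\end{itemize}

\begin{remark}
Beyond what the base policy uses, a node needs only its own battery level
and the shared random sequence. With $\theta=0$, the conversion needs no
harvest statistics other than the bound $A$. Running a policy on virtual
queues is an idea found in \cite{Hua13}, and a disposal probability that
grows with occupancy is familiar from random early detection \cite{Flo93}.
The purpose of sharing $\omega(t)$ is to make the dumps coincide. The
probability that some node dumps is then the largest of the individual
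probabilities.
\end{remark}

\subsection{Feasibility Guarantee}

\begin{proposition}\label{p.feas}
Under (\ref{eq.A1}) and (\ref{eq.A2}), the algorithm satisfies
$x_n(t)\le\eta E_n(t)$ and $\alpha\tilde E_n(t)\le E_n(t)\le B$ for all $n$
and $t$, for every sequence of harvests in $[0,A]$.
\end{proposition}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Optimality Gap}

The next result bounds the cost of the conversion, link by link. Write
$\ind\{\cdot\}$ for an indicator, and put
\[
 \varepsilon:=N\mu_{\max}\exp\Bigl(-\frac{6\delta^3B}{(A+1)^3}\Bigr).
\]

\begin{proposition}\label{p.ach}
Assume (\ref{eq.A1}) and (\ref{eq.A2}), and let $\bar\mu^{\rm base}_\ell$ be
the average rates of the base policy. For every $\ell\in\mathcal L_n$, the
algorithm achieves
\[
 \bar\mu_\ell\ge(1-\rmax-4\delta)\,\bar\mu^{\rm base}_\ell
 +\theta\rho_nc_\ell\,\ind\{\ell=\ell_n\}-\varepsilon .
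\]
\end{proposition}

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

For the converse, define
\[
 \rho_d^*:=\frac{d+1}{d+2},\qquad C_d:=(d+1)^{1+1/d}.
\]
Let $\psi_d(\rho):=1$ for $0\le\rho\le\rho_d^*$. For $\rho_d^*<\rho<1$, let
\begin{equation}\label{eq.psi}
 \psi_d(\rho):=\min_{k=1,2,\ldots}\;\frac{dq}{\rho^k-(\rho-dq)^k},
 \qquad q:=1-\rho .
\end{equation}
In this range $\rho-dq>0$. The minimum exists because the denominator is
positive and tends to zero as $k$ grows.

\begin{lemma}\label{l.prod}
i) We have $\psi_d(\rho)\le C_d(1-\rho)$ for all $\rho\in[0,1)$, and
$\psi_d(\rho)<1$ for $\rho>\rho_d^*$.

ii) Let $\rho\in(\rho_d^*,1)$, and let $\bX$ be a random vector in $[0,1]^N$
with $\E\{X_j\}\ge\rho$ for all $j$. Let $k$ attain (\ref{eq.psi}), and let
$\bZ$ be the coordinatewise product of $k$ independent copies of $\bX$. Then,
for every $n$,
\[
 \E\{F_n(\bX)\}\le F_n(\one)+\psi_d(\rho)\,\E\{F_n(\bZ)\}.
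\]
\end{lemma}

\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Lemma \ref{l.prod} is the main step. Under a heavy load, a link is relieved
of its interference in only a few slots, and its own transmitter is rarely
silent. In the product of $k$ slots, the link benefits if it was relieved in
any one of them, while its transmitter is still likely to be on. The product
therefore packs the useful parts of several slots into one, and it uses less
energy than $\bX$.

To apply the lemma, consider the optimum under average power limits alone:
\[
 J_\infty:=\sup\Bigl\{\sum_n\E\{F_n(\bX)\}:\ \bX\in[0,1]^N\text{ random},\
 \E\{X_n\}\le\bar e_n\ \ \forall n\Bigr\}.
\]
It does not depend on $B$ or $\eta$.

\begin{proposition}\label{p.conv}
For all $B$ and $\eta$, we have $J\le J_\infty$, and every policy without
admission satisfies
\[
 \sum_\ell w_\ell\bar\mu_\ell\le\Jon+\psi_d(\rmin)\,J_\infty .
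\]
This remains true if the policy knows all future harvests.
\end{proposition}

\begin{IEEEproof}
Take any policy, and sample $\bx(t)$ at a uniformly random time in
$\{0,\ldots,T-1\}$. The cube is compact, so along a subsequence of $T$ these
samples converge in law to some $\bX$. Property 1 and the continuity of
$F_n$ give $\sum_\ell w_\ell\bar\mu_\ell\le\sum_n\E\{F_n(\bX)\}$. By
(\ref{eq.bal}), $\E\{X_n\}\le\bar e_n$. This proves $J\le J_\infty$, and
also the second claim when $\rmin\le\rho_d^*$.

Without admission, (\ref{eq.bal}) also gives $\E\{X_n\}\ge\rmin$. If
$\rmin>\rho_d^*$, apply Lemma \ref{l.prod} and sum over $n$. Since
$\E\{Z_n\}\le\E\{X_n\}\le\bar e_n$, we have
$\sum_n\E\{F_n(\bZ)\}\le J_\infty$. Causality was not used.
\end{IEEEproof}

It remains to compare $J_\infty$ with $J$. The following is a quantitative
form, for leaky batteries, of the known reduction to average power limits
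\cite{Zla13}.

\begin{lemma}\label{l.ideal}
Assume (\ref{eq.A2}), $(1-\eta)B\le A$, and $\bar e_n\ge2/3$ for all $n$.
Then $J\ge(1-2\delta)J_\infty$.
\end{lemma}

\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\subsection{Main Theorem}

\begin{theorem}\label{t.main}
Consider any network of Section II, with static gains, out-degree at most
$d$, and harvests that are i.i.d.\ over slots. Assume (\ref{eq.A1}) and
(\ref{eq.A2}). Then, for all weights $\bw\ge0$,
\begin{equation}\label{eq.main}
 (1-\rmax-4\delta)J+\rmin\rmax\Jon-\varepsilon\|\bw\|_1
 \;\le\;J_0\;\le\;\frac{\psi_d(\rmin)}{1-2\delta}\,J+\Jon .
\end{equation}
If all loads are equal, the supremum $J_{\rm alg}$ of the algorithm's
weighted throughput over its initializations satisfies
\begin{equation}\label{eq.apx}
 J_{\rm alg}\ge\frac{1-2\delta}{C_d}\,J_0-4\delta J-\varepsilon\|\bw\|_1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
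Take $\theta=\rmax$, and let $\ell_n$ maximize $w_\ell c_\ell$ over
$\mathcal L_n$. By Propositions \ref{p.feas} and \ref{p.ach}, the left side
of (\ref{eq.main}) is at most $J_{\rm alg}\le J_0$.

If $\rmin\le\rho_d^*$, the upper bound follows from $J_0\le J$. Otherwise
$\bar e_n-(1-\eta)B>2/3$ for all $n$. Since $\bar e_n\le A$, the hypotheses
of Lemma \ref{l.ideal} hold, and Proposition \ref{p.conv} gives the upper
bound.

For equal loads $\rho$, put $L=(1-\rho)J+\rho^2\Jon$. We have shown that
$J_{\rm alg}\ge L-4\delta J-\varepsilon\|\bw\|_1$. Note that $C_d\ge4$. If
$\rho\ge1/2$, then (\ref{eq.main}) and Lemma \ref{l.prod}-i) give
$(1-2\delta)J_0\le C_d(1-\rho)J+\Jon\le C_dL$. If $\rho<1/2$, then
$J_0\le J\le2L$. Both cases give (\ref{eq.apx}).
\end{IEEEproof}

\begin{remark}
Fix the network and $A$, keep $\eta$ bounded away from zero, and let
$B\to\infty$ with $\delta=B^{-1/4}$. For equal loads, (\ref{eq.main})
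becomes
\[
 (1-\rho)J+\rho^2\Jon-o(1)\;\le\;J_0\;\le\;\psi_d(\rho)J+\Jon+o(1).
\]
Without admission, the best throughput is thus $(1-\rho)J+\rho^2\Jon$ within
the factor $C_d$, which is $4$ for single-link nodes. This factor does not
depend on the size, the topology or the gains of the network.
\end{remark}

Leakage enters these bounds by lowering the forced load. This has the
following consequence.

\begin{corollary}\label{c.leak}
Fix a network as in Theorem \ref{t.main}, with $A\le1$ and a common mean
harvest $\bar e\in(\rho_d^*,1)$.
\begin{itemize}
\item[i)] With $\eta=1$, we have $J_0\le\Jon+\psi_d(\bar e)J_\infty$ for
every capacity $B$.
\item[ii)] With $\eta=1-\bar e/B$, we have $J_0\to J_\infty$ as
$B\to\infty$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
Part i) is Proposition \ref{p.conv}. In part ii), all loads are zero and
$(1-\eta)B=\bar e\le A$. Theorem \ref{t.main} and Lemma \ref{l.ideal} give
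$J_\infty\ge J_0\ge(1-4\delta)(1-2\delta)J_\infty-\varepsilon\|\bw\|_1$. Take
$\delta=B^{-1/4}$.
\end{IEEEproof}

\begin{remark}
In \cite[Remark~4]{Wan16}, the bound on the optimality gap vanishes for
large batteries with $\eta=1$, and leakage is what prevents this. That gap
is measured against the best policy without admission. Corollary
\ref{c.leak} shows that the roles can be reversed when the benchmark is
$J_\infty$. As $\bar e\to1$ and $\Jon/J_\infty\to0$, the advantage of the
leaky battery grows without bound.
\end{remark}

\section{Tightness of the Bounds}

We test Theorem \ref{t.main} on two families of networks whose performance
can be bounded by hand.

\emph{Example 1 (One Collision Domain)}: There are $N\ge2$ nodes with one
link each, and all gains equal $G$. Link 1 has weight one, and the other
links have weight zero.

\emph{Example 2 (Staggered Silence)}: Fix $K\ge d+2$ colors. There is one
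node for each pair $(i,S)$, where $i$ is a color and $S$ is a set of $d$
other colors. This node has color $i$, and it has one link for each
$j\in S$. Each link has its own receiver. The receiver of link $j$ hears its
transmitter with gain $1$, every node of color $j$ with gain $G>1$, and no
other node. All weights are $1/N$. Put
\[
 s_K:=\max_{v=0,\ldots,K}\Bigl[\frac vK-\binom v{d+1}\Big/\binom K{d+1}\Bigr].
\]

\begin{proposition}\label{p.tight}
Let $\eta=1$ and $e_n(t)\equiv\rho\in(0,1)$. Let $B\ge2$ in Example 1, and
$B\ge2K+1$ in Example 2. In each case below, $\Jon/J\to0$ as $G\to\infty$,
and the limits are taken as $G\to\infty$.
\begin{itemize}
\item[i)] In Example 1, $\limsup J_0/J\le1-\rho$.
\item[ii)] In Example 2 with $K=d+2$ and $\rho\le\rho_d^*$, we have
$J_0/J\to1$.
\item[iii)] In Example 2 with $\rho=1-1/K$, we have
$\liminf J_0/J\ge(1-\rho)\,d/s_K$. Moreover, $d/s_K\to C_d$ as $K\to\infty$.
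\end{itemize}
These estimates are uniform in $B$.
\end{proposition}

\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Part i) shows that the factor $1-\rho$ cannot be raised at any load. Part
iii) shows that $C_d$ cannot be lowered. Part ii) shows that $\rho_d^*$ is
an exact threshold. Above it, with large batteries, every network with small
$\Jon/J$ loses a fixed share of its throughput. At or below it, some such
networks lose arbitrarily little.

Table \ref{tab} evaluates the bounds for $d=1$. We have not determined
whether $\psi_d$ is the exact best-case share at loads strictly between
$\rho_d^*$ and $1$. At the listed loads, little room is left.

\begin{table}[ht]
\centering
\caption{Retained share $J_0/J$ for $d=1$, large batteries and
$\Jon/J\to0$.}\label{tab}
\begin{tabular}{l|c|c|c|c|c}
\hline
Forced load $\rho$ & $2/3$ & $0.75$ & $0.8$ & $0.9$ & $0.95$\\ \hline
Lower bound $1-\rho$, attained by Example 1
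 & 0.333 & 0.250 & 0.200 & 0.100 & 0.050\\
Achieved in Example 2 & 1 & 0.750 & 0.667 & 0.360 & 0.190\\
Upper bound $\psi_1(\rho)$ & 1 & 0.800 & 0.676 & 0.371 & 0.193\\ \hline
\end{tabular}
\end{table}

\begin{remark}
For fixed $\delta$, $A$ and $\eta$, a capacity of order $\log N$ makes
$\varepsilon/\mu_{\max}$ small. This order is necessary. Take Example 1 with
$\eta=1$ and independent $\{0,1\}$ harvests of mean $\rho\in(0,1)$. Consider
a window of $M=\lfloor\ln N/(2\ln(1/\rho))\rfloor$ slots. Except with
probability at most $(1-N^{-1/2})^{N-1}$, some node $j\ne1$ harvests in every
slot of the window. That node has $\sum_t(1-x_j(t))\le B$ over the window.
Inequality (\ref{eq.jam}) of Appendix E then gives
\[
 J_0\le\Bigl(\frac BM+(1-N^{-1/2})^{N-1}\Bigr)\log_2(1+G)+1 .
\]
With admission, node 1 can spend each harvest in the next slot while the
others stay silent, so $J\ge\rho\log_2(1+G)$. Hence $J_0/J\to0$ if
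$N,G\to\infty$ and $B=o(\log N)$.
\end{remark}

\begin{remark}
The converse does not extend to arbitrary time-varying gains. In Example 1
with constant harvests, $\eta=1$ and $\rho=1-1/K$, suppose that link 1 has a
nonzero direct gain only in every $K$-th slot. The other nodes can pause in
exactly those slots, and link 1 loses nothing.
\end{remark}

\section{Conclusions}

We have bounded from both sides the cost of operating a static Gaussian
interference network without EH admission. For equal loads and large
batteries, dumping in common slots is optimal within the factor
$(d+1)^{1+1/d}$. Above the load $(d+1)/(d+2)$, no strongly
interference-limited network avoids a loss. Such networks need a way to shed
energy without radiating it, and leakage is one such way. Three questions
remain open: the exact best-case share at intermediate loads, matching
bounds for very unequal loads, and a converse under random fading.

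\section*{Appendix}

We use one standard estimate twice. Let $Y_1,Y_2,\ldots$ be i.i.d., with
values in an interval of length $A+1$ and mean at most $-m<0$. Hoeffding's
lemma \cite{Hoe63} gives
$\E\{e^{\lambda Y_1}\}\le e^{-\lambda m+\lambda^2(A+1)^2/8}$ for
$\lambda>0$. The right side equals one at $\lambda=8m/(A+1)^2$. The maximal
inequality for nonnegative supermartingales then yields, for $h>0$,
\begin{equation}\label{eq.walk}
 \Pr\Bigl\{\sup_j\,(Y_1+\cdots+Y_j)>h\Bigr\}
 \le\exp\Bigl(-\frac{8mh}{(A+1)^2}\Bigr).
\end{equation}

\subsection*{A. Proof of Proposition \ref{p.feas}}

The bounds on $E_n(t)$ hold at $t=0$. Assume them at time $t$, and consider
two cases.

\begin{itemize}
\item[c1)] Node $n$ does not dump. Then
$x_n(t)=\alpha\tilde x_n(t)\le\alpha\eta\tilde E_n(t)\le\eta E_n(t)$, and
\[
 E_n(t+1)\ge\alpha\bigl(\eta\tilde E_n(t)-\tilde x_n(t)\bigr)+e_n(t)
 \ge\alpha\tilde E_n(t+1).
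\]
Also $E_n(t)\le\Gamma+H$, so $E_n(t+1)\le\Gamma+H+A=B$.

\item[c2)] Node $n$ dumps. Then
$\eta E_n(t)>\eta\Gamma=\alpha\eta B+1\ge x_n(t)$, and
\[
 E_n(t+1)\ge\alpha\eta B+e_n(t)\ge\alpha\tilde E_n(t+1).
\]
Also $E_n(t+1)\le\eta B-1+A\le B$, by (\ref{eq.A1}).
\end{itemize}
This completes the induction.

\subsection*{B. Proof of Proposition \ref{p.ach}}

We bound the rate separately on the events $\{\omega(t)\le\theta\}$ and
$\{\omega(t)>\theta\}$.

\emph{Slots with $\omega(t)\le\theta$.} Node $n$ uses only $\ell_n$, and
concavity gives $\mu_{\ell_n}(\bP(t))\ge x_n(t)c_{\ell_n}$. The pair
$(E_n(t),\tilde x_n(t))$ is independent of $\omega(t)$. Given this pair,
$x_n(t)$ is nonincreasing in $\omega(t)$. Hence
\[
 \E\bigl\{x_n(t)\,\ind\{\omega(t)\le\theta\}\bigr\}\ge\theta\,\E\{x_n(t)\}.
\]
By Proposition \ref{p.feas} and (\ref{eq.bal}), these slots contribute at
least $\theta\rho_nc_{\ell_n}$ to $\bar\mu_{\ell_n}$. This proves the
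proposition if $\rmax+4\delta\ge1$, so assume $\rmax+4\delta<1$.

\emph{Battery levels.} Put $r:=\rmax+2A\delta/(A+1)$, so that
$r+2\delta<1$. By (\ref{eq.par}),
\[
 \bar e_n-(1-\eta)\Gamma
 =\frac\Gamma B\bigl(\bar e_n-(1-\eta)B\bigr)
 +\Bigl(1-\frac\Gamma B\Bigr)\bar e_n\le r .
\]
The variables
\[
 Y(s):=e_n(s)-(1-\eta)\Gamma-\ind\{\omega(s)\le r+\delta\}
\]
are therefore i.i.d.\ with mean at most $-\delta$. They lie in an interval
of length $A+1$.

Suppose that $E_n(t)>\Gamma+H(r+2\delta)$. Let $\tau<t$ be the last time
with $E_n(\tau)\le\Gamma+H(r+\delta)$, which exists because $E_n(0)=0$. For
$\tau<s<t$, the node leaks at least $(1-\eta)\Gamma$, and it dumps whenever
$\omega(s)\le r+\delta$. Thus $E_n(s+1)-E_n(s)\le Y(s)$. Since
$E_n(\tau+1)\le E_n(\tau)+A$, we obtain
\[
 \sum_{s=\tau+1}^{t-1}Y(s)>H\delta-A\ge\tfrac34H\delta ,
\]
where the last step uses $H\delta\ge(A+1)^2\ge4A$. Applying (\ref{eq.walk})
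to $Y(t-1),Y(t-2),\ldots$ gives
\begin{equation}\label{eq.tail}
 \Pr\{E_n(t)>\Gamma+H(r+2\delta)\}
 \le\exp\Bigl(-\frac{6\delta^3B}{(A+1)^3}\Bigr).
\end{equation}

\emph{Slots with $\omega(t)>\theta$.} Suppose that $\omega(t)>r+2\delta$,
which exceeds $\theta$, and that the event in (\ref{eq.tail}) occurs at no
node. Then no node dumps, and $\bP(t)=\alpha\tilde\bP(t)$. Scaling all
powers by $\alpha$ multiplies each signal-to-interference-plus-noise ratio
by at least $\alpha$. By concavity,
$\mu_\ell(\bP(t))\ge\alpha\mu_\ell(\tilde\bP(t))$. Since $\tilde\bP(t)$ is
independent of $\omega(t)$, a union bound over the nodes yields
\[
 \E\bigl\{\mu_\ell(\bP(t))\,\ind\{\omega(t)>\theta\}\bigr\}
 \ge\alpha(1-r-2\delta)\,\E\{\mu_\ell(\tilde\bP(t))\}-\varepsilon .
\]
Finally, (\ref{eq.par}) gives
\[
 \alpha(1-r-2\delta)\ge1-r-2\delta-\frac{2\delta}{A+1}=1-\rmax-4\delta .
\]
Averaging over $t$ and adding the two contributions proves the claim.

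\subsection*{C. Proof of Lemma \ref{l.prod}}

\emph{Part i).} Let $\rho>\rho_d^*$, so that $(d+2)q<1$. The choice $k=2$
gives $\psi_d(\rho)\le1/(2-(d+2)q)<1$. Next, average the denominator of
(\ref{eq.psi}) over a Poisson variable $k$ with mean $s=\ln(d+1)/(dq)$. The
average is
\[
 e^{-sq}-e^{-s(d+1)q}=(d+1)^{-1/d}\frac d{d+1}=\frac d{C_d}.
\]
The term $k=0$ is zero, so some $k\ge1$ has a denominator of at least
$d/C_d$. Hence $\psi_d(\rho)\le C_dq$.

For $\rho\le\rho_d^*$ it suffices to show $C_d\ge d+2$. This follows from
$(d+1)^{1/d}\ge1+\ln(d+1)/d\ge1+1/(d+1)$.

\emph{Part ii).} Fix $n$, put $m=\E\{X_n\}\ge\rho$, and define
\[
 a(u):=\E\bigl\{X_n\,\ind\{\phi_n(\bX)>u\}\bigr\},\qquad
 \hat a(u):=\min\{a(u),dq\}.
\]
The function $a$ is nonincreasing and vanishes for large $u$. Also
$\E\{F_n(\bX)\}=\int_0^\infty a(u)\,du$.

We first show that replacing $a$ by $\hat a$ costs at most $F_n(\one)$. Since
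$\E\{I_\ell(\bX)\}\ge\rho I_\ell(\one)$ for every link, we have
$\E\{y_n(\bX)\}\le dq$. Let $u_0:=\inf\{u\ge0:a(u)\le dq\}$. By $X_n\le1$ and
Property 3,
\[
 \int_0^{u_0}a(u)\,du=\E\bigl\{X_n\min\{\phi_n(\bX),u_0\}\bigr\}
 \le\E\bigl\{\min\{F_n(\bX),u_0\}\bigr\}\le F_n(\one)+u_0\,dq .
\]
We have $\hat a=dq$ below $u_0$ and $\hat a=a$ above it. Therefore
\begin{equation}\label{eq.up}
 \E\{F_n(\bX)\}\le F_n(\one)+\int_0^\infty\hat a(u)\,du .
\end{equation}

Now let $\bX^1,\ldots,\bX^k$ be the copies whose product is $\bZ$. Since
$\bZ\le\bX^i$ coordinatewise for each $i$, Property 2 gives
\[
 F_n(\bZ)\ge Z_n\max_i\phi_n(\bX^i).
\]
By independence, $\E\{Z_n\}=m^k$ and
\[
 \E\bigl\{Z_n\,\ind\{\max_i\phi_n(\bX^i)\le u\}\bigr\}
 =\prod_{i=1}^k\E\bigl\{X_n^i\,\ind\{\phi_n(\bX^i)\le u\}\bigr\}
 =(m-a(u))^k .
\]
It follows that
\[
 \E\{F_n(\bZ)\}\ge\int_0^\infty\bigl[m^k-(m-a(u))^k\bigr]\,du .
\]
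For each $u$,
\[
 m^k-(m-a)^k\;\ge\;m^k-(m-\hat a)^k\;\ge\;\rho^k-(\rho-\hat a)^k
 \;\ge\;\hat a\,\frac{\rho^k-(\rho-dq)^k}{dq}=\frac{\hat a}{\psi_d(\rho)} .
\]
The first inequality uses $\hat a\le a\le m$. The second uses the convexity
of $z^k$ on $[0,\infty)$ and $m\ge\rho\ge\hat a$. The third holds because
$\rho^k-(\rho-z)^k$ is concave on $[0,dq]$ and vanishes at $z=0$. Hence
$\int_0^\infty\hat a(u)\,du\le\psi_d(\rho)\,\E\{F_n(\bZ)\}$. Together with
(\ref{eq.up}), this proves the lemma.

\subsection*{D. Proof of Lemma \ref{l.ideal}}

Let $\bX$ be feasible in the definition of $J_\infty$. Put
$B':=\delta B/(3A)$. Since $A\ge2/3$, we have $B'\le B$. Also
$(1-\eta)B'\le\delta/3$.

Consider the following policy with admission. In each slot, draw a fresh
copy $\bX(t)$ of $\bX$. If $\eta E_n(t)\ge1$, node $n$ puts power
$(1-\delta)X_n(t)$ on the first link that attains $F_n(\bX(t))$. Otherwise it
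is silent. It admits energy up to the level $B'$.

The deficit $D(t):=B'-E_n(t)$ satisfies
\[
 D(t+1)\le\max\{D(t)+Y(t),0\},\qquad
 Y(t):=(1-\delta)X_n(t)+\delta/3-e_n(t).
\]
The $Y(t)$ are i.i.d., lie in an interval of length $A+1$, and have mean at
most $-\delta\bar e_n+\delta/3\le-\delta/3$. Iterating the recursion gives
\[
 D(t)\le\max\Bigl\{B'+\sum_{s=0}^{t-1}Y(s),\
 \max_{1\le j\le t}\sum_{s=j}^{t-1}Y(s)\Bigr\}.
\]
The first entry tends to $-\infty$ almost surely. By (\ref{eq.A2}),
$\eta B'\ge(A+1)^2/(3\delta^2)\ge4$, and so
\[
 B'-1/\eta\ge\tfrac34B'\ge\frac{(A+1)^2}{4\delta^2}.
\]
The event $\eta E_n(t)<1$ is the event $D(t)>B'-1/\eta$. Applying
(\ref{eq.walk}) to the second entry, we get
\[
 \limsup_{t\to\infty}\Pr\{\eta E_n(t)<1\}\le e^{-2/(3\delta)}\le\delta ,
\]
where the last step uses $\delta\ln(1/\delta)\le1/e$.

The actual power vector is always at most $\bX(t)$. Thus, when
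$\eta E_n(t)\ge1$, the chosen link of node $n$ gets at least $1-\delta$ times
the rate it would get under $\bX(t)$. Since $E_n(t)$ is independent of
$\bX(t)$, it follows that $J\ge(1-\delta)^2\sum_n\E\{F_n(\bX)\}$. Take the
supremum over $\bX$.

\subsection*{E. Proof of Proposition \ref{p.tight}}

\emph{Part i).} For any node $j\ne1$, convexity in $x_j$ gives
\begin{equation}\label{eq.jam}
 \mu_1(\bP)\le\log_2\Bigl(1+\frac G{1+Gx_j}\Bigr)
 \le(1-x_j)\log_2(1+G)+1 .
\end{equation}
Hence $\Jon\le1$, and (\ref{eq.bal}) gives $J_0\le(1-\rho)\log_2(1+G)+1$.
With admission, node 1 can transmit alone at power $\rho$, so
$J\ge\log_2(1+G\rho)$. Let $G\to\infty$.

\emph{An upper bound for Example 2.} Put $\gamma:=\log_2(1+G^{-1/2})$. Given
$\bx$, call a color \emph{loud} if some node of that color has power above
$G^{-1/2}$. Call node $(i,S)$ \emph{eligible} if $i$ is loud and some color in
$S$ is not.

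If a node is not eligible, then either its power is at most $G^{-1/2}$, or
each of its links has interference above $G^{1/2}$. By Property 1, its total
rate is at most $\gamma$. At $\bx=\one$ no node is eligible, so
$\Jon\le\gamma$. An eligible node $n$ has total rate at most
$\log_2(1+x_n)$.

If $v$ colors are loud, the fraction of eligible nodes is
$v/K-\binom v{d+1}/\binom K{d+1}\le s_K$. Take $\bX$ feasible for
$J_\infty$, and let $s\le s_K$ be the probability that a uniformly chosen
node is eligible. Given that it is eligible, its mean power is at most
$\min\{1,\rho/s\}$. The function $s\log_2(1+\min\{1,\rho/s\})$ is increasing
in $s$. Jensen's inequality therefore gives
\begin{equation}\label{eq.exup}
 J\le J_\infty\le s_K\log_2\bigl(1+\min\{1,\rho/s_K\}\bigr)+\gamma .
\end{equation}

\emph{A schedule without admission for Example 2.} Let $\rho\le1-1/K$ and
$p:=\min\{1,\rho K/d\}$. Use a period of $K$ slots, one for each color. Node
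$(i,S)$ is silent in slot $i$. In each slot $j\in S$, it puts power $p$ on its
link $j$. It spreads the remaining energy $\rho K-dp\in[0,K-1-d]$ evenly over
the other $K-1-d$ slots.

Before the first period, all nodes stay silent for $\lceil K/\rho\rceil$
slots, which brings each battery to a level in $[K,K+1)$. Each period then
supplies and consumes $\rho K\le K$ units. So (\ref{eq.E}) holds when
$B\ge2K+1$. All nodes of color $j$ are silent in slot $j$, so every link $j$
is free of interference in that slot. Therefore
\begin{equation}\label{eq.exlow}
 J_0\ge\frac dK\log_2\bigl(1+\min\{1,\rho K/d\}\bigr).
\end{equation}
This bound does not depend on $G$, and $J\ge J_0$. Hence $\Jon/J\to0$.

\emph{Part ii).} Let $K=d+2$, so that $1-1/K=\rho_d^*$. The expression
defining $s_K$ is $v/K$ for $v\le d$, is $d/K$ for $v=d+1$, and is zero for
$v=K$. Thus $s_K=d/K$, and (\ref{eq.exup}) and (\ref{eq.exlow}) differ only
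by $\gamma\to0$.

\emph{Part iii).} For $\rho=1-1/K$, the two bounds give $J\le s_K+\gamma$ and
$J_0\ge d/K=d(1-\rho)$. As $K\to\infty$, the ratio
$\binom v{d+1}/\binom K{d+1}$ differs from $(v/K)^{d+1}$ by $o(1)$, uniformly
in $v$. Hence
\[
 s_K\to\max_{0\le z\le1}\,(z-z^{d+1})=\frac d{C_d},
\]
which completes the proof.

\end{document}
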